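# Gradient Descent with a Fixed Step Quantizes ReLU Features into Cycles of Planck-Distributed Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a ReLU network with one hidden layer is trained from a small initialization, its weight vectors first gather at finitely many directions determined by the data (Maennel et al. [2018]). This quantization effect is a statement about gradient flow. With a positive learning rate, a neuron whose kink is attracted to a training point keeps overshooting it. We ask whether finitely many directions still result, and how many.

We show that they do. In every dimension, for almost all data and almost all small learning rates $\epsilon$, every neuron that grows during the initial phase converges to one of finitely many cycles. However, the number of directions does not tend to that of the flow as $\epsilon\to0$: it diverges at every attracting kink.

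For a kink through one training point we find the exact law. One direction of the flow splits into $q$ directions, and for a randomly chosen small learning rate, a data-dependent multiple of $\epsilon q$ has the limiting density $\frac{6}{\pi^2}\frac{\tau}{e^\tau-1}$. There are also arbitrarily small learning rates at which a single neuron has uncountably many limit directions.

## 1 Introduction

Maennel et al. [2018] explain the simplicity of trained ReLU networks by what happens before the loss starts to fall. Each weight direction climbs a piecewise linear function $G$ on the sphere and stops at an extremal vector of $G$. There are finitely many of these, however wide the network is.

The argument takes two limits: small initialization and small learning rate. The second limit matters because an extremal vector often lies on a crease of $G$, where the kink of the neuron passes through a training point. Gradient Descent (GD) zigzags across such a crease. Maennel et al. note this in their section 9.4 and replace the zigzag by a sliding motion.

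The zigzag has amplitude $O(\epsilon)$, so the sliding motion predicts correctly where the neurons are. It does not tell us whether they are quantized. They could merge into one zigzagging neuron, form finitely many groups, or fill a continuum.

We keep the learning rate fixed and let only the initialization tend to zero. We prove:

i) For almost all data and small learning rates, the growing neurons still use finitely many directions, independent of the width. These directions form cycles.

ii) A smaller learning rate gives *more* directions. At a kink through one training point their number has order $1/\epsilon$ and follows the one-dimensional Planck distribution.

iii) At exceptional learning rates quantization fails.

**Related work:** Rigorous forms of early alignment were proved by Min et al. [2024], Kumar and Haupt [2024] and Boursier and Flammarion [2025], all for gradient flow. For finite steps, Li et al. [2026] analyze trajectories that cross finitely many creases transversally, and Hofmann [2026] studies large-step dynamics in small models. Our neurons cross the same crease infinitely often, at arbitrarily small learning rates.

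Near a crease, GD turns out to be a piecewise contraction. Typical asymptotic periodicity is known for various classes of such maps, see Bruin and Deane [2009], Nogueira et al. [2016], Jain and Liverani [2024], and Gaivão and Pires [2024]. From this literature we take the strategy of counting itineraries and then moving a parameter. Our branches are projective and we can only move the training data, so we give a direct proof. The comparison with a flow in section 7.1 is a standard device, as in Benaïm et al. [2005].

For a single crease we reduce GD to a perturbed *contracted rotation*. The parameter intervals on which an exact contracted rotation has a given period were found by Ding and Hemmer [1987] and Bugeaud [1993]; see Laurent and Nogueira [2017]. We rederive them in a form that tolerates the perturbation. The Planck density comes from summing the lengths of these classical intervals.

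## 2 General set up

The training data are $(x_k,y_k)\in\mathbb R^d\times\mathbb R$ with $x_k\neq0$, for $k=1,\dots,K$. The network is
$$f(x)=\sum_{i=1}^n a_i\,\rho(\langle w_i,x\rangle),\qquad \rho(t)=\max(0,t).$$
We run GD with learning rate $\epsilon$ on $\sum_k\ell(f(x_k),y_k)$, using $\rho'(0)=0$. We assume that $\partial_{\hat y}\ell$ is continuous and that $-\partial_{\hat y}\ell(0,y)=y$. This covers the square loss and, up to a factor 2, the cross entropy loss. With $e_k=-\partial_{\hat y}\ell(f(x_k),y_k)$, each neuron is updated by
$$a\to a+\epsilon\sum_k e_k\,\rho(\langle w,x_k\rangle),\qquad w\to w+\epsilon a\sum_{k:\langle w,x_k\rangle>0}e_kx_k. \tag{1}$$

If the initial weights are multiplied by $\lambda\to0$, then $e_k\to y_k$ at every fixed step. Set
$$G(w)=\sum_k y_k\,\rho(\langle w,x_k\rangle),\qquad D(w)=\sum_{k:\langle w,x_k\rangle>0}y_kx_k,\qquad L=\sum_k|y_k||x_k|.$$
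Then $G(w)=\langle D(w),w\rangle$, $|D|\le L$, and $G$ is $L$-Lipschitz. The *initial phase* is the system
$$a_{t+1}=a_t+\epsilon G(w_t),\qquad w_{t+1}=w_t+\epsilon a_tD(w_t), \tag{2}$$
which every neuron follows independently. Theorems 1–4 concern (2), and Theorem 5 returns to (1).

System (2) is unchanged if we negate $a$ and all labels. We therefore formulate everything for $a>0$, and each notion has a *negative* counterpart. As long as $a$ stays positive, the *position* $v=w/|a|$ follows the map
$$F(v)=\frac{v+\epsilon D(v)}{1+\epsilon G(v)}. \tag{3}$$

## 3 First observations

Take the two inputs $0$ and $1$ on a line, with labels $-\sqrt2$ and $1$. Including the bias coordinate, $x_1=(0,1)$ and $x_2=(1,1)$. On the unit circle, $G$ has a local maximum at $u=(1,0)$ with $G(u)=1$. Under gradient flow, all nearby positive neurons put their kink exactly at $0$.

For GD write $v=(p,\sqrt2\,\epsilon\xi)$ and $\alpha=1/\sqrt2$. Near $u$, the map (3) gives
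$$\xi\to\frac{\xi+\alpha-\mathbf 1[\xi>0]}{1+\epsilon G(v)}.$$

The numerator is an irrational rotation of an interval of length 1. On its own it would spread the kinks densely. The denominator comes from the growth of the neuron and contracts by about $1-\epsilon$ per step. This suggests that the rotation visits about $1/\epsilon$ positions before the contraction closes the orbit. The theorems below show that this is right for most learning rates, but not for all.

## 4 Main results

(The proofs are in sections 7 and 8.)

### 4.1 Definitions

**Definition** Growing neurons
A neuron *grows* if its orbit under (2) is unbounded. The other neurons stay at the scale of their initialization throughout the initial phase.

**Definition** Cycles
A *cycle* is a periodic orbit $v^0,\dots,v^{q-1}$ of $F$ such that $G>0$ at its points, none of them lies on a hyperplane $x_k^\perp$, and $\|\partial_vF\|<1$ at all of them in some common norm. A neuron *converges to the cycle with phase $j$* if $v_t-v^{(t+j)\bmod q}\to0$.

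Every phase attracts an open set of initial values. A sufficiently wide network with Gaussian initialization therefore occupies all $q$ phases with high probability.

**Definition** Kink maxima
Let $u$ be a unit vector with $g:=G(u)>0$, and let $Z=\{k:\langle u,x_k\rangle=0\}$ have $m\ge1$ elements. We call $u$ a *kink maximum of order $m$* if the $x_k$ with $k\in Z$ are linearly independent, their labels are negative, and
$$gu=D(u)+\sum_{k\in Z}\alpha_ky_kx_k\qquad\text{with }0<\alpha_k<1.$$

Such a $u$ is a strict local maximum of $G$ on the sphere, so it is an extremal vector in the sense of Maennel et al. For inputs on a line, every kink maximum has order 1.

Lemma 5 provides a neighborhood $U$ of $u$, independent of $\epsilon$, in which all neurons grow and end up within $O(\epsilon)$ of $u$. We call a neuron *captured* if $a_0>0$ and $v_0\in U$.

**Definition** $q(\epsilon)$
For a given kink maximum, set $q(\epsilon)=q$ if all captured neurons converge to the same cycle, this cycle has period $q$, and its points have $q$ different directions. Otherwise set $q(\epsilon)=\infty$.

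### 4.2 Theorems

Quantization does not require an infinitesimal learning rate:

**Theorem 1**:
For almost every training set there is an $\epsilon_0>0$ such that the following holds for almost every $\epsilon<\epsilon_0$. There are finitely many positive and negative cycles such that every growing neuron, whatever its initial value, converges exponentially fast to one of them.

"Almost every" refers to Lebesgue measure. System (2) is invariant under $(x_k,y_k)\to(c_kx_k,y_k/c_k)$ with $c_k>0$. By Fubini's theorem, the statement therefore also holds for almost all data with a bias coordinate equal to 1. The same applies to the next theorem, which shows that the number of directions is very different from that of the flow.

**Theorem 2**:
For almost every training set, every kink maximum of order $m$ and every $\kappa<m/(m+1)$, the following holds for all sufficiently small $\epsilon$. The directions $w_t/|w_t|$ of each captured neuron have at least $\epsilon^{-\kappa}$ limit points.

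For $m=1$ we determine the count. Here the data are fixed, and only the learning rate varies.

**Theorem 3**:
Let $u$ be a kink maximum of order 1 whose coefficient $\alpha$ is irrational. Then for $0\le\tau_1<\tau_2<\infty$,
$$\lim_{E\to0}\frac1E\,\mathrm{Leb}\{\epsilon\in(0,E):\ \tau_1<\epsilon\,G(u)\,q(\epsilon)<\tau_2\}=\frac6{\pi^2}\int_{\tau_1}^{\tau_2}\frac{\tau\,d\tau}{e^\tau-1}.$$

The limit is a probability distribution with mean $12\zeta(3)/\pi^2\approx1.46$. It does not depend on $\alpha$, on the dimension or on the number of training points. The assumption on $\alpha$ cannot be dropped: for $\alpha=1/2$, Lemma 7 gives $q(\epsilon)=2$ for all small $\epsilon$.

The exceptional learning rates in Theorem 1 do occur:

**Theorem 4**:
Under the assumptions of Theorem 3, every interval $(0,E)$ contains uncountably many $\epsilon$ for which each captured neuron has uncountably many limit directions.

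Finally, the cycles persist in the actual network until its output reaches a size that depends on neither the width nor $\lambda$.

**Theorem 5**:
Fix the data, $\epsilon<1/L$, a cycle and $r>0$. There are $\delta>0$ and $\chi<1$ with the following property. Take any width and almost any initial weights, multiply them by $\lambda$, and run (1). Let $T_\lambda$ be the first step with $\max_k|f(x_k)|>\delta$. Then $T_\lambda\to\infty$ as $\lambda\to0$, and there are $t_0$ and $C$ such that for all small $\lambda$ and all $t_0\le t\le T_\lambda$:

- a neuron that converges to the cycle with phase $j$ under (2) has its position within $r$ of $v^{(t+j)\bmod q}$;
- two such neurons with the same phase have positions within $C\chi^t$ of each other.

## 5 ReLU neurons and sigma-delta modulators, questions

Lemma 6 shows that at a kink maximum of order 1, in a suitable coordinate, GD is the map
$$z\to\beta z+\tilde\alpha-\mathbf 1[z>0],\qquad 1-\beta\approx\epsilon G(u),$$
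up to an error $O(\epsilon^3)$. This is the neuron model of Nagumo and Sato [1972], and also the leaky sigma-delta modulator of Feely and Chua [1991]. The ReLU thus acts as a one-bit quantizer in the engineering sense. Its on/off sequence encodes $\alpha$ by a fraction with denominator $q(\epsilon)$, and the growth of the neuron supplies the leak.

We leave two questions open.

1. What replaces Theorem 3 for $m\ge2$? There we prove only finiteness and a lower bound.

2. How many of the directions remain distinct when training has converged? Theorem 5 stops at a small constant output. After that the residuals change, and $\alpha$ changes with them.

## 6 Conclusions

In the initial phase, GD with a typical small fixed learning rate quantizes the features of a ReLU network. Each attracting kink of the flow is replaced by a cluster of directions. As $\epsilon\to0$ the cluster shrinks to a point, while the number of its directions diverges. For a kink through one training point this number has a universal limit law.

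## 7 Appendix A: Proof of theorems 1 and 5

In both appendices, each lemma states what the preceding text has proved. Unless we say otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on the data, and $\epsilon$ is small.

### 7.1 Ascent over blocks of steps

A single step across a crease can decrease $G$, so we look at blocks of $N$ steps. Let $\eta>0$ and
$$w_{t+1}=w_t+\eta_tD(w_t),\qquad|\eta_t/\eta-1|\le1/N\qquad(0\le t<N),$$
and let $\bar D$ be the average of $D(w_t)$ over the block. We claim that for each $\delta>0$ there is an $N$ for which all such sequences satisfy
$$G(w_N)-G(w_0)\ge N\eta\,(|\bar D|^2-\delta). \tag{4}$$

Suppose there is a counterexample for every $N$. By homogeneity we may take $\eta=1/N$. For $\tau\in[0,1]$ let $P_N(\tau)$ interpolate $w_{\tau N}-w_0$ linearly. Along a subsequence:

- $P_N$ converges uniformly to a Lipschitz curve $P$;
- $\mathbf 1[\langle w_{\lfloor\tau N\rfloor},x_k\rangle>0]$ converges weak-\* to some $s_k(\tau)$;
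- $\langle w_0,x_k\rangle$ converges to some $b_k\in[-\infty,\infty]$.

Then $\dot P=\sum_ks_ky_kx_k$ and $\bar D\to P(1)$. Almost everywhere, $s_k=1$ where $b_k+\langle P,x_k\rangle$ is positive, $s_k=0$ where it is negative, and $\langle\dot P,x_k\rangle=0$ where it vanishes. Hence
$$G(w_N)-G(w_0)\to\int_0^1\sum_ky_ks_k\langle\dot P,x_k\rangle=\int_0^1|\dot P|^2\ge|P(1)|^2.$$
This contradiction proves (4).

For an orbit of (2) with $a_t\ne0$, put $R_t=G(w_t)/a_t$. Then
$$a_{t+1}=(1+\epsilon R_t)a_t,\qquad|(1+\epsilon R_t)R_{t+1}-R_t|\le\epsilon L^2, \tag{5}$$
where the second relation assumes $a_{t+1}\neq0$. If $|R_t|\le2L$ and $j\le N$, it follows that $R_{t+j}=R_t+O(N\epsilon)$ and $a_{t+j}/a_t=1+j\epsilon R_t+O(N^2\epsilon^2)$. By symmetry we may assume $a_t>0$ and apply (4) with $\eta=\epsilon a_t$. This gives:

**Lemma 1:**
For every $\delta>0$ there is an $N$ such that, for all small $\epsilon$, the condition $|R_t|\le2L$ implies
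$$R_{t+N}\ge R_t+N\epsilon\,(|\bar D|^2-R_t^2-2\delta).$$

### 7.2 Growing neurons settle near a critical direction

Let $\mu$ be the minimum of $|\sum_k\alpha_ky_kx_k|$ over all $\alpha\in[0,1]^K$ with $\sum_k\alpha_k\ge1$ and at most $d-1$ coordinates outside $\{0,1\}$. Note that $\mu\le L$. We call the data *generic* if $\mu>0$ and any $d$ or fewer inputs are linearly independent.

Generic data form an open set. This set has full measure, because almost surely all labels are nonzero and no nonempty sum of vectors $y_kx_k$ lies in the span of at most $d-1$ other inputs. We assume generic data in this subsection.

Put $\partial G(u)=D(u)+\sum_{k:\langle u,x_k\rangle=0}[0,1]\,y_kx_k$. A *critical direction* is a unit vector $u$ with $G(u)>0$ and $G(u)u\in\partial G(u)$. In this case $G(u)\ge\mu$. Also, $G(u)u$ is the projection of $D(u)$ onto the intersection of the hyperplanes $x_k^\perp$ through $u$. So there are finitely many critical directions.

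The flow conserves $Q=a^2-|w|^2$. For GD we have instead
$$Q_{t+1}=Q_t+\epsilon^2\big(G(w_t)^2-a_t^2|D(w_t)|^2\big)\le\big(1-\epsilon^2|D(w_t)|^2\big)Q_t, \tag{6}$$
so $\max(Q_t,0)$ never increases.

Now fix a growing neuron. It never has $D(w_t)=0$ or $a_t=G(w_t)=0$, since these states are fixed points.

*Step 1: There is a time $t_0$ with $a_{t_0}\ne0$, $R_{t_0}\ge-\mu/2$ and $Q_{t_0}\le10^{-3}a_{t_0}^2$.*

If $Q_t>0$ for all $t$, then $|R_t|\le L$ and $|a_t|$ is unbounded. So there are times with $R_t>0$ and $|a_t|$ arbitrarily large, and one of them will do.

Otherwise $Q_t\le0$ from some time on. If $a_t=0$ then $R_{t+1}=1/\epsilon$. If $1+\epsilon R_t<0$ then $R_{t+1}>0$ by (5). So if no $t_0$ exists, then $0<1+\epsilon R_t<1-\epsilon\mu/2$ for all large $t$. Then $\sum|a_t|<\infty$, and the neuron does not grow.

*Step 2: Eventually $R_t\ge\mu/4$.*

Take $N$ from Lemma 1 for $\delta=\mu^2/8$. Cut the time after $t_0$ into blocks. A block has length $N$ if $R\le2L$ at its start, and length 1 otherwise.

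Suppose a block starts with $|R|\le\mu/2$ and $|w|\ge|a|/2$. The direction of $w$ moves by $O(N\epsilon)$ during the block, so at most $d-1$ inputs change their activation. At each step some input is active. Hence $|\bar D|\ge\mu$, and $R$ gains at least $N\epsilon\mu^2/2$.

A run of such blocks starting at $t_0$ lasts at most $2/(\mu\epsilon)+N$ steps. During the run $R_t\ge-\mu$, so $|a_t|\ge e^{-3}|a_{t_0}|$. By (6), $|w_t|^2\ge(1-10^{-3}e^6)a_t^2\ge a_t^2/4$. The condition on $|w|$ therefore persists, and some block starts with $R>\mu/2$.

By (5), a block that starts above $\mu/2$ stays above $\mu/2-O(N\epsilon)$. A block that starts between this level and $\mu/2$ ends higher than it started. By induction, $R_t\ge\mu/4$ from then on; the condition on $|w|$ continues to hold because $|a_t|$ now increases. In particular the sign of $a_t$ is constant, and we may take it to be positive.

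*Step 3: Eventually $|v_t|=1+O(\epsilon)$.*

Put $b_t=|v_t|^2-1=-Q_t/a_t^2$. Since $a_t\to\infty$, we have $\liminf b_t\ge0$. By (6), the positive parts satisfy $b_{t+1}^+\le(b_t^++\epsilon^2L^2)/(1+\epsilon\mu/4)$. This proves the claim. It follows that eventually $R_t=G(v_t)\le2L$ and $|v_{t+1}-v_t|\le3L\epsilon$.

*Step 4: The neuron stays near one critical direction.*

For $r>0$ consider the pairs $(u,D)$ where $u$ is a unit vector with $G(u)\ge\mu/4$, the distance from $u$ to all critical directions is at least $r$, and $D\in\partial G(u)$. On this compact set, $|D|^2-G(u)^2=|D-G(u)u|^2$ is at least some $2c(r)>0$.

Now consider late blocks of a fixed length $N$ that start at distance at least $r$ from all critical directions. As $\epsilon\to0$, every limit of their pairs $(v_t,\bar D)$ lies in this set. So for small $\epsilon$ these blocks have $|\bar D|^2-R_t^2\ge c(r)$.

Let $r$ be less than half the distance between any two critical directions, and set
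$$\Gamma=\frac{r\,c(r/2)}{24L},\qquad r'=\min\Big(\frac r4,\frac{\Gamma}{3L}\Big),\qquad\delta=\frac{\min(c(r'),c(r/2))}4.$$
Take $N$ from Lemma 1 for this $\delta$, and sample the orbit every $N$ steps. A block starting at distance at least $r'$ from the critical directions gains at least $N\epsilon c(r')/2$. Since $R_t$ is bounded, the samples come within $r'$ of a critical direction infinitely often.

Consider two consecutive such visits, to $u$ and to $u'$. Suppose the samples reach distance $r$ from $u$ on the way, as they must if $u'\ne u$. Then at least $r/(12LN\epsilon)$ blocks start in the shell $r/2\le|v-u|\le r$, and together they gain at least $\Gamma$. Only the first block after the visit to $u$ can lose. Hence
$$G(u')\ge G(u)+\Gamma-2Lr'-O(N\epsilon)>G(u).$$
This can happen only finitely often, so the orbit eventually stays within $2r$ of one critical direction. None of the smallness conditions on $\epsilon$ depended on the neuron, so we have:

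**Lemma 2:**
For generic data and $r>0$ there is an $\epsilon_0>0$ such that for $\epsilon<\epsilon_0$, every growing neuron eventually has a constant sign and stays within $r$ of one critical direction of that sign.

### 7.3 Contraction, and a parameter that moves the orbits

Fix data $\mathcal D_0$, not necessarily generic, and a critical direction $u$. Let $g=G(u)$ and $Z=\{k:\langle u,x_k\rangle=0\}$, and assume that the $x_k$ with $k\in Z$ are linearly independent. Let $A$ be the set of inputs active at $u$. It is nonempty because $g>0$.

For $v$ near $u$ and data near $\mathcal D_0$, the map $F$ has the branches
$$F_s(v)=\frac{v+\epsilon D_s}{1+\epsilon\langle D_s,v\rangle},\qquad D_s=\sum_{k\in A}y_kx_k+\sum_{k\in Z}s_ky_kx_k,\qquad s\in\{0,1\}^Z.$$
At $\mathcal D_0$ we have $D_s=gu+c_s$ with $c_s\perp u$.

Using the data $\mathcal D_0$, choose $\nu\perp u$ with $\langle\nu,x_k\rangle=1$ for all $k\in Z$, choose $j\in A$, and form the vector $\nu/y_j$. We will vary the data along parallel lines, by adding $\theta$ times this vector to $x_j$.

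We have $F_s(v)=v+\epsilon(D_s-\langle D_s,v\rangle v)+O(\epsilon^2)$, and this expansion may be differentiated. If $v$ is within $\delta$ of $u$, the data are within $\delta$ of $\mathcal D_0$, and $\epsilon<\delta$, we get
$$\partial_vF_s=I-\epsilon\,(gI+guu^T+uc_s^T)+O(\delta\epsilon),\qquad\partial_\theta F_s=\epsilon\nu+O(\delta\epsilon). \tag{7}$$

Let $\Pi$ be the projection onto $u^\perp$. We use the norm $\|h\|=|\Pi h|+c_*|\langle h,u\rangle|$, where $c_*>0$ satisfies $c_*|c_s|\le g/4$ for all $s$. The main term of $\partial_vF_s$ then has norm at most $1-3\epsilon g/4$. So for small $\delta$ we have $\|\partial_vF_s\|\le\chi:=1-\epsilon g/2$.

Now fix a sequence of symbols $s_t$, let $v_{t+1}(\theta)=F_{s_t}(v_t(\theta))$, and write a dot for $d/d\theta$. By (7), $\|\dot v_t\|\le\chi^t\|\dot v_0\|+C$. Once the first term is at most 1,
$$\Pi\dot v_{t+1}=(1-\epsilon g)\,\Pi\dot v_t+\epsilon\nu+O(\delta\epsilon).$$
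So for large $t$ we have $\Pi\dot v_t=\nu/g+O(\delta)$, and therefore $\langle\dot v_t,x_k\rangle=1/g+O(\delta)$ for $k\in Z$. Fixing a small $\delta$, we obtain:

**Lemma 3:**
There are a closed $\|\cdot\|$-ball $B$ around $u$, an open ball $\mathcal N$ around $\mathcal D_0$ and $\epsilon_1>0$ with the following properties. Let the data be in $\mathcal N$, let $\epsilon<\epsilon_1$, and consider orbits that remain in the doubled ball $2B$.

a) Two orbits with the same symbols, at parameters $\theta$ and $\theta^*$ on one line, satisfy $\|v_t-v_t^*\|\le\chi^t\|v_0-v_0^*\|+C|\theta-\theta^*|$.

b) We have $\langle\dot v_t,x_k\rangle\ge1/(2g)$ for all $k\in Z$ and $t\ge t_0$, where $t_0$ depends only on $\epsilon$ and a bound for $\|\dot v_0\|$.

### 7.4 Finitely many cycles

We keep this setting, with $B$ and $\mathcal N$ small enough that $G>0$ on $2B$. Constants may now depend on $\epsilon$.

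A *path* is a sequence $(v_t,s_t)_{t\ge0}$ with $v_t\in B$ and $v_{t+1}=F_{s_t}(v_t)$, such that $\langle v_t,x_k\rangle\ge0$ if $s_{t,k}=1$ and $\langle v_t,x_k\rangle\le0$ if $s_{t,k}=0$. It has a *hit* at time $t$ if $\langle v_t,x_k\rangle=0$ for some $k\in Z$. Paths form a compact shift-invariant set. Limits of paths are paths, also when the data and $\epsilon$ vary.

Call a pair (data, $\epsilon$) *bad* if for every $T$ some path has a hit at time $T$. The bad pairs form a relatively closed subset of $\mathcal N\times(0,\epsilon_1)$. To show that it is null, we fix $\epsilon$ and one line, and show that the bad $\theta$ form a null set.

*Step 1: For all but countably many $\theta$, every path has finitely many hits.*

The branch $F_s$ is induced by the linear map $M_s(a,w)=(a+\epsilon\langle D_s,w\rangle,\,w+\epsilon aD_s)$. A hit means that a row vector $(0,x_k^T)M_{s_{t-1}}\cdots M_{s_0}$ annihilates $(1,v_0)$. There are countably many such rows, and they are polynomial in $\theta$. Exclude the roots of all minors of such rows that do not vanish identically. At a remaining parameter $\theta_0$, every finite family of rows has its largest possible rank.

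Take a path at $\theta_0$, and choose a maximal independent family among the rows of its hits. This family stays independent on an interval around $\theta_0$. By maximality of the ranks, it spans the rows of all the other hits on that interval. Projecting $(1,v_0)$ onto its kernel and normalizing the first coordinate gives a smooth curve $v_0(\theta)$ along which every hit persists. Thus $\langle\dot v_t,x_k\rangle=0$ at every hit. Lemma 3b excludes this for large $t$.

*Step 2: Near such a $\theta_0$, paths rarely come close to a hyperplane.*

Choose $\gamma>0$ with $2^{|Z|\gamma}\chi<1$. There is an $N$ such that every path at $\theta_0$ has at most $\gamma N$ hit times in $[0,N)$. Otherwise the time averages of counterexamples would have a weak limit. This limit would be a shift-invariant probability measure giving mass at least $\gamma$ to the closed set of paths with a hit at time 0. Poincaré recurrence would then contradict Step 1.

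By compactness there are $\varrho>0$ and an open interval $J\ni\theta_0$ such that every path at any $\theta\in J$ has at most $\gamma N$ times in $[0,N)$ with $\min_{k\in Z}|\langle v_t,x_k\rangle|\le\varrho$. Call these times *close*. By shift invariance, a path has at most $\gamma(T+N)$ close times before $T$.

*Step 3: There are few symbol sequences.*

Shrink $J$ and cover $B$ by finitely many small sets. By Lemma 3a we can arrange that $|\langle v_t-v_t^*,x_k\rangle|\le\varrho$ for any two paths that have parameters in $J$, start in the same set, and share their symbols before time $t$.

The symbol sequences of the paths starting in one set form a tree. If a node at depth $t$ has two children, then two paths through it lie on opposite closed sides of a hyperplane. Hence $t$ is a close time for every path through this node. So each branch contains at most $\gamma(T+N)$ branching nodes before depth $T$. Altogether, $O(2^{|Z|\gamma T})$ words of length $T$ occur for parameters in $J$, with a constant independent of $T$.

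*Step 4: Each word causes a hit for few parameters.*

For each such word, fix the starting point of one path that realizes it. Let $V(\theta)$ be the image of this point under the word at parameter $\theta\in J$. If $J$ is short, Lemma 3a keeps all intermediate points in $2B$. For large $T$, Lemma 3b shows that each $\langle V(\theta),x_k\rangle$ with $k\in Z$ has derivative at least $1/(2g)$.

If a path at $\theta$ begins with this word and has a hit at time $T$, then $|\langle V(\theta),x_k\rangle|\le C\chi^T$ for some $k\in Z$. This confines $\theta$ to a set of measure $O(\chi^T)$. So the bad parameters in $J$ have measure $O((2^{|Z|\gamma}\chi)^T)$ for all large $T$, and are null. Countably many intervals $J$ cover the parameters kept in Step 1. By Fubini's theorem the bad pairs are null.

*Step 5: The remaining pairs have finitely many cycles.*

Suppose no path has a hit at time $T$. By compactness and shift invariance, all paths keep a fixed distance from the hyperplanes at all times $t\ge T$. By contraction, two paths that are close enough at time $T$ have the same symbols from then on. So only finitely many tails $(s_t)_{t\ge T}$ occur.

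The set of tails is shift-invariant, so each tail is eventually periodic. If its period is $q$, then $\|v_{t+q}-v_t\|$ eventually decreases geometrically. The path therefore converges exponentially to a cycle, and by Lemma 3a this cycle is determined by the tail.

**Lemma 4:**
For almost every pair (data, $\epsilon$) in $\mathcal N\times(0,\epsilon_1)$ there are finitely many cycles such that every orbit of $F$ that stays in $B$ converges exponentially to one of them.

### 7.5 Proof of Theorem 1

Let $\mathcal D_0$ be generic, and apply Lemma 4 to each of its positive and negative critical directions. When the data converge to $\mathcal D_0$, every limit of critical directions is a critical direction of $\mathcal D_0$. This holds because $\partial G$ has a closed graph, $G(u)\ge\mu$, and $\mu$ is continuous.

So all data in some neighborhood of $\mathcal D_0$ are generic and have their critical directions in the interiors of the balls $B$. For such data and small $\epsilon$, Lemma 2 shows that every growing neuron eventually stays in one of these balls. Countably many such neighborhoods cover the generic data. Lemma 4 and Fubini's theorem now give Theorem 1. ∎

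### 7.6 Finite $\lambda$: proof of Theorem 5

Around the points of the cycle choose balls of a common radius in the cycle's norm. Make them so small that they have diameter less than $r$, avoid the hyperplanes, and have $G>0$ and $\|\partial_vF\|<1$ on their closures. Then $F$ maps each closed ball into the interior of the next.

Update (1) is update (2) with $y_k$ replaced by $e_k$. So there are $\delta>0$ and $\chi<1$ such that, while $\max_k|f(x_k)|\le\delta$, update (1) preserves the sign of $a$ on these balls and maps each of them into the next as a $\chi$-contraction.

The branches of (2) are linear maps with determinant $1-\epsilon^2|D|^2\ne0$. So almost no orbit of (2) ever meets a hyperplane $x_k^\perp$. For the other orbits, induction on $t$ shows that at each fixed step $f=O(\lambda^2)$, and that the iterates of (1) divided by $\lambda$ converge to those of (2). Hence $T_\lambda\to\infty$.

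Choose $t_0$ such that, under (2), all neurons converging to the cycle are inside the balls given by their phases. For small $\lambda$ the same holds under (1). Up to time $T_\lambda$ these neurons then pass from ball to ball, and neurons with equal phase undergo the same contractions. ∎

## 8 Appendix B: Proof of theorems 2, 3 and 4

### 8.1 Capture at a kink maximum

Let $u$ be a kink maximum of order $m$. Write $v=pu+h+v^\perp$, where $h$ lies in the span of the $x_k$ with $k\in Z$, and $v^\perp$ is orthogonal to this span and to $u$. Let
$$U=\{|p-1|\le\tfrac12,\ |h|\le r,\ |v^\perp|\le r\}.$$
For small $r$, the inputs outside $Z$ do not change their activation on $U$. So on $U$ we have $D(v)=gu+c_s$ with
$$c_s=\sum_{k\in Z}(s_k-\alpha_k)y_kx_k,\qquad s_k=\mathbf 1[\langle h,x_k\rangle>0].$$
Since $y_k<0$ and $0<\alpha_k<1$, we have $-C|h|\le\langle c_s,h\rangle\le-c|h|$.

We write a prime for the next iterate. With $\Delta=1+\epsilon gp+\epsilon\langle c_s,h\rangle$, the map (3) divides $v^\perp$ by $\Delta$ and gives
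$$h'=\frac{h+\epsilon c_s}\Delta,\qquad p'-1=\frac{(1-\epsilon g)(p-1)-\epsilon\langle c_s,h\rangle}\Delta. \tag{8}$$
If $Cr\le g/4$, then $\Delta\ge1+\epsilon g/4$ on $U$. Expanding the square shows that $|h+\epsilon c_s|\le\max(|h|,C_1\epsilon)$ for a constant $C_1$. Also $|p'-1|\le(1-\epsilon g)|p-1|+C\epsilon|h|$. These estimates yield:

**Lemma 5:**
For small $\epsilon$ the set $U$ is invariant. Every captured neuron grows, has $v_t^\perp\to0$, and eventually satisfies $h_t=O(\epsilon)$ and $p_t=1+O(\epsilon)$.

### 8.2 Proof of Theorem 2

For a fixed activation pattern, the products $\alpha_ky_k$ do not depend on the labels $y_k$ with $k\in Z$. Varying these labels shows that, for almost all data, $(\alpha_k)$ avoids any given null set. By the Borel–Cantelli lemma we may therefore assume that for each $\delta>0$ there is a $c_\delta>0$ with
$$\max_k\operatorname{dist}(j\alpha_k,\mathbb Z)\ge c_\delta\,j^{-1/m-\delta}\qquad\text{for all }j\ge1.$$

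The quotient $h/p$ depends only on the direction of $v$. At late times,
$$\frac{h'}{p'}=\frac{h+\epsilon c_s}{p+\epsilon g}=\frac hp+\epsilon c_s+O(\epsilon^2).$$
Over $j$ steps it therefore changes by $\epsilon\sum_k(n_k-j\alpha_k)y_kx_k+O(j\epsilon^2)$, with integers $n_k$.

Choose $\delta$ with $\kappa(1+1/m+\delta)<1$. For small $\epsilon$ and $1\le j\le\epsilon^{-\kappa}$, this change has norm at least $\epsilon^2$. So any $\lfloor\epsilon^{-\kappa}\rfloor+1$ consecutive late values of $h/p$ are pairwise at least $\epsilon^2$ apart. A convergent subsequence of such tuples gives as many different limit directions. ∎

### 8.3 Normal form for one crease

From now on $m=1$ and $Z=\{k\}$. Dividing all labels by a constant and multiplying $\epsilon$ by it changes neither $F$ nor $\epsilon g$. So we may assume $|y_k||x_k|=1$. Put $h=-\epsilon\xi\,y_kx_k$, $s=\mathbf 1[\xi>0]$ and, in this subsection, $c=\alpha-s$. Then
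$$\xi'=\frac{\xi+c}\Delta,\qquad p'=\frac{p+\epsilon g}\Delta,\qquad\Delta=1+\epsilon gp+\epsilon^2c\xi. \tag{9}$$

The parameter intervals that we need to resolve have length of order $\epsilon^2$, so we must remove the nonlinear terms of that order. Everything below remains true if either value of $s$ is allowed at $\xi=0$.

Since $\Delta>1$, the interval $[\alpha-1,\alpha]$ is invariant for $\xi$, and every orbit in $U$ enters it. By 8.1, the same holds for a box $\mathcal R=[\alpha-1,\alpha]\times[1-C\epsilon,1+C\epsilon]$. On this box,
$$\xi'=\xi+c+O(\epsilon),\qquad p'-1=(1-2\epsilon g)(p-1)-\epsilon^2c\xi+O(\epsilon^3).$$

Let $\psi(\xi)=\frac12\xi^2-(\alpha-\frac12)\xi$. For both values of $c$ we have $\psi(\xi+c)-\psi(\xi)=c\xi+\frac12\alpha(1-\alpha)$. Therefore
$$P:=p-1-\epsilon\frac{\alpha(1-\alpha)}{4g}+\epsilon^2\psi(\xi)\qquad\text{satisfies}\qquad P'=(1-2\epsilon g)P+O(\epsilon^3).$$
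For a large constant $C_2$, the compact set $X_\epsilon=\{(\xi,p)\in\mathcal R:|P|\le C_2\epsilon^2\}$ is thus invariant, and every orbit enters it. On this set $p$ is constant up to $O(\epsilon^2)$, and
$$\xi'=\beta(\xi+c)-\epsilon^2c\xi(\xi+c)+O(\epsilon^3),\qquad\beta:=\Big(1+\epsilon g+\frac{\epsilon^2\alpha(1-\alpha)}4\Big)^{-1}.$$

Let $\phi(\xi)=\xi+\epsilon^2\xi^3/3$. Since $(\xi+c)^3=\xi^3+c^3+3c\xi(\xi+c)$, we get
$$\phi(\xi')=\beta\,(\phi(\xi)+\phi(c))+O(\epsilon^3).$$
Finally put $W=\phi(\alpha)-\phi(\alpha-1)$, $\tilde\alpha=\phi(\alpha)/W$ and $z=\phi(\xi)/(\beta W)$. Then $\phi(c)=W(\tilde\alpha-s)$, and $z$ has the sign of $\xi$. We arrive at:

**Lemma 6:**
Every captured neuron eventually stays in $X_\epsilon$. On this set $p$ varies by $O(\epsilon^2)$, and
$$z'=\beta z+\tilde\alpha-s+O(\epsilon^3),\qquad s=\mathbf 1[z>0].$$
Here $\beta=1-\epsilon g+O(\epsilon^2)$ and $\tilde\alpha=\alpha+O(\epsilon^2)$ are smooth functions of $\epsilon$.

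### 8.4 Locking

Let $\omega=l/q\in(0,1)$ be a reduced fraction. We first construct the candidate cycle of the unperturbed map. For $0\le i<q$ put $\hat s_i=\mathbf 1[i\ge q-l]$, read all indices modulo $q$, and set
$$\hat z_i=\sum_{j\ge1}\beta^{j-1}(\tilde\alpha-\hat s_{i-jl}),\qquad\text{so that}\qquad\hat z_{i+l}=\beta\hat z_i+\tilde\alpha-\hat s_i.$$
The numbers $\gamma_i=\hat z_i-\hat z_{i-1}+\mathbf 1[i\equiv0]$ satisfy $\gamma_{i+l}=\beta\gamma_i+(1-\beta)\mathbf 1[i\equiv0]$. Hence
$$\gamma_{jl}=\beta^{j-1}\frac{1-\beta}{1-\beta^q}\qquad(1\le j\le q),$$
and in particular $\hat z_0<\dots<\hat z_{q-1}$.

For $i\not\equiv0$ we call $[\hat z_{i-1},\hat z_i]$ gap $i$. Gap $q-l$ is the *central gap* $[z_-,z_+]$. It is the shortest gap, with length $\beta^{q-2}(1-\beta)/(1-\beta^q)$. Its right end is $z_+=\Phi_\omega(\epsilon)/(1-\beta)$, where
$$\Phi_\omega(\epsilon)=\tilde\alpha-(1-\beta)\sum_{j\ge1}\beta^{j-1}\big(\lceil(j+1)\omega\rceil-\lceil j\omega\rceil\big).$$

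Assume now that
$$\frac{2\epsilon^{5/2}}{1-\beta^q}<\Phi_\omega(\epsilon)<\frac{\beta^{q-2}(1-\beta)^2-2\epsilon^{5/2}}{1-\beta^q}. \tag{10}$$
With $H=\epsilon^{5/2}/(1-\beta)$, this says that $(1-\beta^q)\min(z_+,-z_-)>2H$.

Take an orbit in $X_\epsilon$, with symbols $s_t$. Define $\bar z_0=z_0$ and $\bar z_{t+1}=\beta\bar z_t+\tilde\alpha-s_t$. By Lemma 6, $|\bar z_t-z_t|\le H$. So $s_t=0$ whenever $\bar z_t<-H$, and $s_t=1$ whenever $\bar z_t>H$.

The sequence $\bar z_t$ reaches the central gap. Indeed, for $x>0$ the point $\hat z_{q-1}+x$ is sent to $\hat z_{l-1}+\beta x$, and $\hat z_0-x$ is sent to $\hat z_l-\beta x$. So the sequence enters $[\hat z_0,\hat z_{q-1}]$. Each noncentral gap $i$ is then sent to gap $i+l$, until the central gap is reached.

Suppose $\bar z_t=z_-+x$ lies in the central gap and $s_t=0$. Then $x\le|z_-|+H$. We claim that
$$\bar z_{t+j}=\hat z_{(j-1)l-1}+\beta^jx\qquad(0\le j\le q).$$
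For $j=1$ this point is at least $\hat z_{q-1}$ and has symbol 1. For $2\le j<q$ it lies in the noncentral gap $(j-1)l$, because $x$ is at most the length of the shortest gap. In both cases its symbol is $\hat s_{(j-1)l-1}$, so the claim follows by induction.

Consequently $\bar z_{t+q}$ lies in the central gap again, and
$$\bar z_{t+q}\le-(1-\beta^q)|z_-|+H<-H.$$
So $s_{t+q}=0$, and the pattern repeats forever. The case $s_t=1$ is the same, with $\bar z_t=z_+-x$ and $\bar z_{t+j}=\hat z_{(j-1)l}-\beta^jx$.

The symbols of every captured neuron are thus eventually a shift of $(\hat s_{jl})_j$. By Lemmas 5 and 3a, all these neurons converge to one periodic orbit. Its $z$-coordinates are within $H$ of the $\hat z_i$. They are therefore nonzero and more than $2H$ apart, since all gaps exceed $4H$. As $H$ has order $\epsilon^{3/2}$ and $p$ varies by $O(\epsilon^2)$, the $q$ ratios $\xi/p$ are different.

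**Lemma 7:**
For all small $\epsilon$ the following holds. If a reduced fraction $\omega=l/q\in(0,1)$ satisfies (10), then $q(\epsilon)=q$, and $x_k$ is active for a fraction $\omega$ of the steps of the cycle.

### 8.5 Proof of Theorem 3

*Location of the locking intervals.* Put $\Sigma_j=\sum_{i=1}^j(\{-(i+1)\omega\}-\frac12)$, where $\{\cdot\}$ is the fractional part. Summing by parts twice gives
$$\Phi_\omega=\tilde\alpha-\omega-(1-\beta)(\omega-\tfrac12)-(1-\beta)^3\sum_{j\ge1}\beta^{j-1}\Sigma_j.$$

Let $\delta>0$. Since $\alpha$ is irrational, averages of a continuous function along the rotation by $\alpha$ converge uniformly to its integral. Bound the sawtooth $\{\cdot\}-\frac12$ above and below by continuous periodic functions with integrals close to 0. This gives an $N$ such that any $N$ consecutive terms of $\Sigma_j$ have a sum of size at most $\delta N$, for all $\omega$ near $\alpha$. Hence $|\Sigma_j|\le\delta j+N$.

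So the last term of $\Phi_\omega$ has size at most $\delta(1-\beta)+N(1-\beta)^2$, and its $\beta$-derivative has size at most $5\delta+4N(1-\beta)$. With $b=g(\frac12-\alpha)\ne0$, we conclude that
$$\Phi_\omega(\epsilon)=\alpha-\omega+b\epsilon+o(\epsilon),\qquad\frac{d\Phi_\omega}{d\epsilon}=b+o(1)\qquad\text{as }(\epsilon,\omega)\to(0,\alpha). \tag{11}$$

Put $\epsilon_\omega=(\omega-\alpha)/b$ and $\tau_\omega=g\epsilon_\omega q$. Fix a new small $\delta>0$, and consider the fractions with
$$\delta E\le\epsilon_\omega\le(1-\delta)E,\qquad\tau_1+\delta\le\tau_\omega\le\tau_2-\delta. \tag{12}$$
The following estimates are uniform over these fractions as $E\to0$.

By (11), $\Phi_\omega$ has a zero at $\epsilon_\omega(1+o(1))$. Near this zero $\beta^q=e^{-\tau_\omega}+o(1)$. So (10) holds on a nearby interval $J_\omega$ of length
$$|J_\omega|=(1+o(1))\,\frac{g^2\epsilon_\omega^2}{|b|\,(e^{\tau_\omega}-1)}. \tag{13}$$
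By Lemma 7, these intervals are disjoint and lie in the set measured in Theorem 3.

*Counting the fractions.* We need the density of reduced fractions in a shrinking window around $\alpha$, a count of the type going back to Watson [1953]. For fixed $c_1<c_2$ and $y>0$, we claim that
$$\#\{l/q\in[\alpha+c_1E,\alpha+c_2E]\text{ reduced}:q\le y/E\}=(1+o(1))\,\frac3{\pi^2}\,\frac{y^2(c_2-c_1)}E. \tag{14}$$

Fix a large $M$, and divide $[0,1]$ at the Farey fractions of order $\lfloor y/(ME)\rfloor$. The arc between two neighbors with denominators $q_1,q_2$ has length $1/(q_1q_2)$, and $q_1+q_2$ exceeds the order. For the arcs that meet our window, $\min(q_1,q_2)\to\infty$ because $\alpha$ is irrational. These arcs therefore have length $o(E)$.

The reduced fractions inside an arc correspond to coprime pairs $i,j\ge1$, and have denominators $iq_1+jq_2$. Put $M_1=y/(Eq_1)$ and $M_2=y/(Eq_2)$. Both are at least $M$. By Möbius inversion, the number of coprime pairs with $i/M_1+j/M_2\le1$ is
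$$\frac3{\pi^2}M_1M_2\Big(1+O\Big(\frac{\log M}M\Big)\Big).$$
The error term also absorbs the endpoints of the arc. Now $M_1M_2$ is $(y/E)^2$ times the length of the arc. Summing over the arcs and letting first $E\to0$ and then $M\to\infty$ proves (14).

*Summation.* Place a mass $E$ at the point $(x,y)=(\epsilon_\omega/E,\,Eq)$ for each reduced fraction. By (14), these measures converge vaguely on $(0,\infty)^2$ to $\frac6{\pi^2}|b|\,y\,dx\,dy$. Since $\tau_\omega=gxy$, summing (13) over the region (12) gives
$$\frac1E\sum_\omega|J_\omega|\to\frac6{\pi^2}\iint\frac{g^2x^2y}{e^{gxy}-1}\,dx\,dy=(1-2\delta)\,\frac6{\pi^2}\int_{\tau_1+\delta}^{\tau_2-\delta}\frac{\tau\,d\tau}{e^\tau-1}.$$

Letting $\delta\to0$ gives the lower bound in Theorem 3. We can apply this lower bound also to $(0,\tau_1)$ and to $(\tau_2,T)$ for any large $T$. Since $\int_0^\infty\frac{\tau\,d\tau}{e^\tau-1}=\frac{\pi^2}6$, this gives the matching upper bound. ∎

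### 8.6 Proof of Theorem 4

Consider the two-sided orbits $(\xi_t,p_t,s_t)_{t\in\mathbb Z}$ of (9) in $X_\epsilon$, with either symbol allowed at $\xi_t=0$. They form a nonempty compact set. Applying Lemma 6 to the step before $t$ shows that
$$\tilde\alpha-1-O(\epsilon^3)\le z_t\le\tilde\alpha+O(\epsilon^3).$$

Suppose two such orbits have $s_t=0$ and $s_t^*=1$. Then
$$z_{t+1}-z_{t+1}^*=\beta(z_t-z_t^*)+1+O(\epsilon^3)\ge1-\beta-O(\epsilon^3).$$
So at time $t+1$ we have $\xi-\xi^*\ge\epsilon g/2$ and $p-p^*=O(\epsilon^2)$. In particular,
$$|p-p^*|<\sqrt\epsilon\,(\xi-\xi^*). \tag{15}$$

On the convex box $\mathcal R$, each branch of (9) has the Jacobian
$$\frac{\partial(\xi',p')}{\partial(\xi,p)}=\begin{pmatrix}1-\epsilon g+O(\epsilon^2)&O(\epsilon)\\O(\epsilon^2)&1-2\epsilon g+O(\epsilon^2)\end{pmatrix}.$$
Suppose (15) holds and both orbits take a step with the same symbol. The new right side is at least $1-\epsilon g-O(\epsilon^{3/2})$ times the old right side. The new left side is at most $1-2\epsilon g+O(\epsilon^{3/2})$ times the old right side. So (15) persists until the symbols next disagree. At that time $\xi>\xi^*$ forces $s=1$ and $s^*=0$.

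The disagreements between any two orbits therefore alternate. Hence any two windows of length $N$, in any of these orbits, contain numbers of ones that differ by at most 1. It follows that all orbits have the same frequency of ones $\omega(\epsilon)$, and that every window contains $N\omega(\epsilon)$ ones up to an error of at most 1.

A limit of orbits for $\epsilon_j\to\epsilon$ is an orbit for $\epsilon$. So $\limsup_j|\omega(\epsilon_j)-\omega(\epsilon)|\le2/N$ for every $N$, which means that $\omega$ is continuous for small $\epsilon>0$. By 8.5 it is not constant on any interval $(0,E)$. It therefore takes uncountably many irrational values there.

Fix an $\epsilon$ with irrational $\omega(\epsilon)$, and a captured neuron. Consider the two-sided orbits that arise as limits of its time shifts. Each of them gives, at time 0, a limit direction of the neuron.

Their pasts $(s_{-1},s_{-2},\dots)$ form a nonempty closed shift-invariant set. It has no periodic point, since the frequency is irrational. A minimal subset of it therefore has no isolated point and is uncountable.

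Two orbits with different pasts satisfy (15) at time 0, in one of the two orders. Then
$$\xi p^*-\xi^*p=(\xi-\xi^*)p^*-\xi^*(p-p^*)>0,$$
so their directions differ. The neuron thus has uncountably many limit directions. ∎
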